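# Signal recovery from quantized linear measurements with feedback: how many signs is a measurement worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between bit depth and number of measurements when a unit vector is recovered from noisy Gaussian measurements, the decoder is optimal, and the quantizer may be adjusted as the data arrive. The reference is the one-bit scheme that compares each measurement with its current prediction. We show that $b+c_*$ such signs match one measurement of any quantizer of rate $b$, adaptive or not, where $c_*=\pi/2-\frac12\log_2(\pi e\log 2)\approx0.288$. This holds for every prior, dimension and positive noise level, up to an additive error that vanishes uniformly as the number of measurements grows. The constant $c_*$ is optimal, and $b$ signs do not suffice even against fixed scalar quantizers. We also find the exact number of signs needed to replace an unquantized measurement. At high signal-to-noise ratio it equals $\frac12\log_2(1+\mathrm{SNR})+\pi/2+o(1)$, the sum of Shannon's capacity and the reciprocal of the one-bit Lloyd–Max efficiency. The proofs rest on a variational formula for the posterior that allows arbitrary priors and arbitrary feedback.

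## 1 Introduction

Compressed sensing recovers a structured signal $x^*\in\mathbb R^n$ from few linear measurements. Once these are digitized, the natural cost is the total number of bits, and one must choose between many coarse measurements and few fine ones. Slawski and Li [15] analysed this choice for a linear estimator. They found that one bit per measurement is best for estimating the direction of $x^*$, at every level of Gaussian noise. Their experiments also show that the conclusion can reverse for better decoders when the noise is small.

They observe that the trade-off depends both on the recovery method and on how well the thresholds suit the signal. We ask what remains of it when both are optimized. The decoder is the posterior mean, and the thresholds may be reset after every measurement. How much can extra bit depth then gain, on the class of signals most favourable to it?

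The answer is about $0.288$ bits per measurement, whatever the bit depth. Thus the conclusion of [15] fails for optimal decoders, even with feedback, but only by this additive constant.

**Outline and summary of contributions.** Section 2 defines the schemes to be compared. Section 3 gives the exact price, in signs, of an unquantized measurement (Theorem 1) and the sharp bound $b+c_*$ for quantizers of rate $b$ (Theorem 2). It then removes the prior (Corollary 1), states the variational formula behind these results (Theorem 3), and returns to the trade-off. Section 4 lists limitations. All proofs are in the appendix.

**Related work.** Laska and Baraniuk [9] showed that the best depth of a fixed quantizer depends on the noise level. Error rates for fixed quantizers are studied in [4], and recovery under general priors in [10].

Recording the sign of the prediction error is an old idea. In Kalman filtering it gives the efficiency $2/\pi$ under a Gaussian approximation of the posterior [14], although that posterior is not Gaussian [16]. In compressed sensing, adaptive thresholds were explored in [7, 17]. Baraniuk et al. [1] proved that they give exponential error decay for sparse signals, without sharp constants.

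The closest exact result is due to Kipnis and Duchi [8]: for a scalar Gaussian mean, adaptive one-bit quantization costs the factor $\pi/2$. Theorem 1 shows that in high dimension a second term appears, which is unbounded as the noise vanishes.

Exact errors of generalized linear models are known for product priors and a fixed channel [2]. Our proof of Theorem 3 follows the Hamilton–Jacobi approach of Mourrat [11], and borrows from Chen, Mourrat and Xia [3] the idea that convexity selects the solution. The new feature is that the Hamiltonian is random and chosen by the scheme, and that no concentration of the free energy is assumed. We also use Eldan's covariance bound for stochastic localization [6], a central limit theorem for Gaussian projections in the spirit of [13], and an entropy-power argument of Oohama [12].

**Notation.** Logarithms are natural unless a base is shown. We write $I$ for mutual information, $\mathrm{Ent}$ for entropy and $h$ for the binary entropy function. The letter $g$ denotes a standard Gaussian variable or vector, and $\phi,\Phi$ are the standard Gaussian density and distribution function. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ never depend on $m$, $n$, the prior or the scheme.

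## 2 Signal recovery based on adaptively quantized measurements

*Measurement model.* The signal $x^*$ has an arbitrary prior $\nu$ on $\mathbb S^{n-1}$. The noise level $\sigma>0$ is known. Measurements arrive in blocks of a fixed length $\ell$:
$$z_i=A_ix^*+\sigma\varepsilon_i,\qquad y_i=Q_i(z_i),\qquad i=1,2,\dots$$
Here $A_i\in\mathbb R^{\ell\times n}$ and $\varepsilon_i\in\mathbb R^\ell$ have independent $N(0,1)$ entries. A *scheme* $\mathcal S$ is a measurable rule that chooses the Borel map $Q_i$ from $A_1,y_1,\dots,A_{i-1},y_{i-1}$ and $A_i$. We consider the following kinds.

- A scheme has *rate $b$* if every $Q_i$ takes at most $2^{b\ell}$ values. Its cells may have any shape.
- The *unquantized* scheme has $\ell=1$ and $y_i=z_i$.
- A *threshold scheme* has $\ell=1$ and $y_i=\operatorname{sign}(z_i-\tau_i)$.

A scheme is *fixed* if it always uses the same map. We write $\mathrm{err}_\nu(\mathcal S,m)$ for the mean squared $\ell_2$-error of the posterior mean after $\lfloor m/\ell\rfloor$ blocks.

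*Sign of innovations.* This threshold scheme, denoted $\mathrm{SOI}$, records
$$y_{i+1}=\operatorname{sign}\big(z_{i+1}-A_{i+1}\bar x_i\big),\qquad \bar x_i=\mathbf E[x^*\mid A_1,y_1,\dots,A_i,y_i].$$

*Comparing schemes.* Fix $\sigma$ and $\ell$. We say that *$\rho$ signs suffice* for a family of schemes if, for every $\epsilon>0$,
$$\limsup_{m\to\infty}\ \sup_{n,\nu,\mathcal S}\Big\{\mathrm{err}_\nu\big(\mathrm{SOI},\lceil(\rho+\epsilon)m\rceil\big)-\mathrm{err}_\nu(\mathcal S,m)\Big\}\le0,\tag{1}$$
where $\mathcal S$ ranges over the family.

We say that *$\rho$ signs are needed* for $\mathcal S$ if, for every $\epsilon\in(0,\rho)$, there are priors $\nu_m$ with two properties. First, $\mathrm{err}_{\nu_m}(\mathcal S,m)\to0$. Second, the error of the best threshold scheme with $\lceil(\rho-\epsilon)m\rceil$ measurements stays bounded away from zero.

## 3 Analysis

### 3.1 Preparations

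Three quantities enter the results.

**(Q1) The profile of a quantizer.** Let $B$ be a standard Brownian motion in $\mathbb R^\ell$. Put
$$K_Q(w)=2I\big(B_{1-e^{-w}};Q(B_1)\big)\quad(w\ge0),\qquad K_Q(w)=0\quad(w<0).$$
For $\ell=1$, the slope of $K_Q$ at zero is $\operatorname{Var}\mathbf E[g\mid Q(g)]$. This is the efficiency $\lambda^2/\Psi^2$ of [15] for noiseless data and the best codebook. The identity map has profile $w$. We write $K$ for the profile of the sign, and $\kappa=K'$. By Appendix A,
$$K(w)=2\log2-2\,\mathbf E\,h\big(\Phi(\sqrt{e^w-1}\,g)\big),\qquad\kappa(w)=\mathbf E\,J(\sqrt{e^w-1}\,g),\qquad J=\frac{\phi^2}{\Phi(1-\Phi)}.$$

**(Q2) The level of a posterior.** A law on the sphere whose mean has squared norm $q$ has total variance $1-q$. We define its level, and the largest possible level, by
$$u(q)=\log\frac{1+\sigma^2}{1+\sigma^2-q},\qquad U=u(1)=\log(1+\sigma^{-2}).$$

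**(Q3) The complexity of the prior.** This is measured with side information that is used only in the analysis. Let $W_s=sx^*+\tilde B_s$, where $\tilde B$ is an independent Brownian motion in $\mathbb R^n$. Let $r_0$ be independent and uniform on $[0,\sqrt m]$.

Let $\mathcal F_{i,r}$ be generated by $r_0$, the first $i$ blocks of data, and $W$ up to time $r_0+mr$. The law of $x^*$ given $\mathcal F_{i,r}$ is $\mu_{i,r}$, with mean $\hat x_{i,r}$ and covariance $C_{i,r}$. Put
$$q_{i,r}=\|\hat x_{i,r}\|^2,\qquad\psi_i(r)=\int_0^rq_{i,s}\,ds,\qquad R(q)=\max_{0\le r\le\bar r}\{qr-\psi_0(r)\},$$
where $\bar r$ is a large constant. The random function $R$ does not depend on the scheme.

### 3.2 Main results

Put
$$\alpha_\sigma=\frac{1-\frac\pi2\kappa(U)}{K(U)},\qquad\rho_\sigma=\frac\pi2+\alpha_\sigma U .$$

**Theorem 1.** *For the unquantized scheme, $\rho_\sigma$ signs suffice and $\rho_\sigma$ signs are needed. Moreover,*
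$$\rho_\sigma\le\frac\pi2+\frac12\log_2(1+\sigma^{-2}),\tag{2}$$
*and the gap in (2) tends to zero as $\sigma\to0$ and as $\sigma\to\infty$.*

The two terms in (2) have different sources. While the signal is being located among many candidates, a sign conveys at most one bit, whereas an unquantized measurement conveys the capacity $\frac12\log_2(1+\sigma^{-2})$. The signs taken during this search have poorly placed thresholds and say little about fine detail. That detail must then be acquired afresh, at the local price $\pi/2$.

For comparison, a threshold held at zero retains only the fraction $\kappa(U)$ of the Fisher information. This fraction is of order $\sigma$ as $\sigma\to0$.

**Theorem 2.** *Let $c_*=\pi/2-\frac12\log_2(\pi e\log2)=0.2880\ldots$*

1. *For all $\sigma>0$, $b>0$ and $\ell\ge1$, $b+c_*$ signs suffice for the family of all schemes of rate $b$.*
2. *For every $c\in(0,c_*)$ there are an integer $b$, a noise level and a fixed block quantizer of rate $b$ for which $b+c$ signs are needed.*
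3. *For every integer $b\ge2$ and all sufficiently small $\sigma$, more than $b$ signs are needed for the fixed scalar quantizer with $2^b$ equiprobable intervals.*

Part 3 rests on a narrow margin: its proof uses $\pi/2>1/\log2$, that is, $1.571>1.443$.

### 3.3 Classes of signals

The priors in all our lower bounds are uniform on sets of $2$-sparse vectors. The upper bounds extend to a statement without priors. Call a scheme randomized if it is selected by a random seed known to the decoder.

**Corollary 1.** *Let $\rho$ and the family be as in Theorem 1 or Theorem 2(1), and let $\epsilon>0$. There is a sequence $\delta_m\to0$ with the following property. Take any $n$, any scheme of the family with $m$ measurements, and any estimator for it with values in the unit ball. Then some randomized threshold scheme with $\lceil(\rho+\epsilon)m\rceil$ measurements admits an estimator whose risk is larger by at most $\delta_m$ at every $x^*\in\mathbb S^{n-1}$.*

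In particular, the comparison holds for the minimax risk over every class of signals, including the sparse, group-sparse and low-rank classes of [15].

### 3.4 A variational formula under feedback

We standardize the quantizer of block $k+1$ by the current prediction:
$$\tilde Q_k(\xi)=Q_{k+1}\Big(A_{k+1}\hat x_{k,0}+\sqrt{1+\sigma^2-q_{k,0}}\;\xi\Big).$$
Its gain, and the total gain of $M$ blocks, are
$$H_k(q)=\mathbf E_{A_{k+1}}K_{\tilde Q_k}\big(u(q)-u(q_{k,0})\big),\qquad S(q)=\frac1m\sum_{k<M}H_k(q),$$
where $\mathbf E_{A_{k+1}}$ averages over $A_{k+1}$ only.

**Theorem 3.** *Fix $\sigma$, $\ell$, $C_0\ge1$, $\bar r\ge3+C_0\ell/\sigma^2$ and $\eta\in[0,2]$. As $m\to\infty$,*
$$\mathbf E\Big|\psi_M(\eta)-\max_{0\le q\le1}\{\eta q+S(q)-R(q)\}\Big|\to0,$$
*uniformly over $n$, $\nu$, $M\le C_0m$ and all schemes.*

Informally, $S\le R$ everywhere, with equality at the value of $q$ that the scheme has reached. Since $R$ is common to all schemes, it cancels when two of them are compared. What remains are inequalities between profiles.

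### 3.5 Implications for the trade-off between $m$ and $b$

Theorem 2 bounds the factor by which a one-bit budget must exceed a $b$-bit budget to give the same accuracy. Table 1 lists this bound and the bound (2).

| $b$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| budget factor $1+c_*/b$ | 1.145 | 1.097 | 1.073 | 1.037 |

| $\sigma$ | 2 | 1 | 0.1 | 0.01 |
|---|---|---|---|---|
| right side of (2) | 1.74 | 2.08 | 4.90 | 8.22 |

*Table 1. Upper bounds valid for all priors, rounded up.*

Every scheme is a function of the unquantized data, so $\min\{\rho_\sigma,b+c_*\}$ signs always suffice. For $\sigma\ge1.2$, (2) gives $\rho_\sigma<2$. One bit is then optimal, in the sense of (1), against every depth $b\ge2$. For small $\sigma$, a fixed two-bit quantizer can beat every threshold scheme with the same budget, but it never saves more than $13\%$ of the bits.

## 4 Conclusion

With feedback and optimal decoding, bit depth is worth at most $c_*$ bits per measurement, and this bound is sharp.

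The results have several limitations. The error in (1) is additive, so it controls the cost of reaching any fixed accuracy but does not compare two errors that both vanish. The convergence is not claimed to be uniform as $\sigma\to0$. Quantizers may not look at future rows of the design, and posterior means need not be efficiently computable. The best constant in Theorem 2(1) for scalar quantizers alone remains open. By Theorem 2(3), it is positive.

# Appendix: Proofs and Derivations

## A Properties of profiles

**Lemma A.1.** *(a) $K_Q$ is nondecreasing and $\ell$-Lipschitz, and $t\mapsto I(B_t;Q(B_1))$ is convex on $[0,1)$.*

*(b) Let $Q$ take finitely many values, and put $e(w)=\frac2\ell\mathrm{Ent}\big(Q(B_1)\mid B_{1-e^{-w}}\big)$. Then for $0\le d\le w$,*
$$\exp e(w-d)-1\le e^d\big(\exp e(w)-1\big).$$

*Proof.* Let $Y=Q(B_1)$.

(a) For $t<t'$ we have $I(B_{t'};Y)-I(B_t;Y)=I(B_{t'};Y\mid B_t)$. This lies between $0$ and $I(B_{t'};B_1\mid B_t)=\frac\ell2\log\frac{1-t}{1-t'}$.

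Let $V_1,\dots,V_N$ be the increments of $B$ over $N$ equal steps. By independence and exchangeability,
$$I(V_k;Y\mid V_1,\dots,V_{k-1})=I(V_N;Y,V_1,\dots,V_{k-1}),$$
which is nondecreasing in $k$. Convexity follows by continuity.

(b) Put $t=1-e^{-(w-d)}$, $t'=1-e^{-w}$ and $\lambda=1-e^{-d}$. Then
$$B_{t'}-B_t=\lambda(B_1-B_t)+\zeta,$$
where $\zeta\sim N(0,\lambda(1-t')I)$ is independent of $(B_t,B_1)$. The conditional entropy power inequality [5] says that entropy powers are superadditive for such a sum. Given $(B_t,Y)$, it reads
$$\lambda(1-t)\exp\big(e(w)-e(w-d)\big)\ge\lambda^2(1-t)\exp\big(-e(w-d)\big)+\lambda(1-t').$$
Since $1-t'=e^{-d}(1-t)$, this is the claim. ∎

For $Q=\operatorname{sign}(\cdot-c)$, apply Itô's formula to $h$ of the martingale $\Phi\big((B_t-c)/\sqrt{1-t}\big)$. This gives
$$K_Q'(w)=\mathbf E\,J\big(\sqrt{e^w-1}\,g-ce^{w/2}\big).$$

**Lemma A.2.** *Put $\alpha_0=1/(2\log2)$.*

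*(a) The function $(1-\frac\pi2\kappa(w))/K(w)$ is positive and nondecreasing on $(0,\infty)$, with limit $\alpha_0$.*

*(b) $\kappa$ is nonincreasing, $\kappa(0)=2/\pi$, and $K_Q'\le\kappa$ for every threshold map $Q$.*

*(c) As $w\to\infty$, $\kappa(w)\sim c_0e^{-w/2}$ for some $c_0>0$, and $2\log2-K(w)\sim2\kappa(w)$.*

*Proof.* We first show that
$$\varrho(t)=\frac{1-\frac\pi2J(t)}{\log2-h(\Phi(t))}\quad\text{is increasing for }t>0.\tag{3}$$
Use the variable $x=2\Phi(t)-1\in(0,1)$, and let primes denote $d/dx$. Then $t'=1/(2\phi(t))$ and $t''=tt'^2$. We have $\varrho=N/D$, where
$$N=1-x^2-e^{-t^2},\qquad D=(1-x^2)\big(\log2-h(\tfrac{1+x}2)\big).$$
Differentiation gives $N'''=-2\pi tt'$ and $D'''=-6\operatorname{artanh}x-4x/(1-x^2)$. Hence
$$\frac{N'''}{D'''}=\frac{\pi M}{4+6(1-x^2)\operatorname{artanh}(x)/x},\qquad M=\frac{2tt'(1-x^2)}x .$$
The denominator is strictly decreasing, as its power series shows.

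We claim that $M$ is nondecreasing. The derivative $M'$ has the sign of
$$G=\frac{x(1-x^2)}{1+x^2}-\frac{t}{t'(1+t^2)},\qquad\text{and}\qquad G'=\frac{2(1-x^2)}{(1+x^2)^2}-\frac2{(1+t^2)^2}.$$
With $z=\sqrt{1-x^2}$, the derivative $G'$ has the sign of $-E$, where
$$E=\frac{1+x^2}z-1-t^2,\qquad E'=\frac x{1-x^2}\Big(z+\frac2z-M\Big).$$
The function $G$ vanishes at both ends of $(0,1)$. It is positive near $0$, because $E\sim(3-\pi)x^2/2$ there.

Suppose $(x_1,x_2)$ is a maximal interval on which $G<0$. At $x_1$ we have $G=0$ and $E\ge0$, so
$$M=\frac{2t^2(1+x^2)}{(1+t^2)x^2}\le2+\frac2{1+z}<z+\frac2z .$$
On $(x_1,x_2)$, $M$ decreases and $z+2/z$ increases. Thus $E>0$ and $G'<0$ there, which contradicts $G(x_2)=0$. The claim follows.

So $N'''/D'''$ is strictly increasing, and $(N-cD)'''$ has at most one zero for each constant $c$. The function $N-cD$ has a double zero at $0$ and a zero at $1$. By Rolle's theorem it has at most one zero in between. Hence $N/D$ is injective. Its limits at $0$ and $1$ are $\pi-2$ and $1/\log2>\pi-2$, which proves (3).

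The function in (a) is half the mean of $\varrho(|t|)$ under the density proportional to
$$\big(\log2-h(\Phi(t))\big)\exp\Big(-\frac{t^2}{2(e^w-1)}\Big).$$
These densities have monotone likelihood ratio in $|t|$, which gives (a).

By (3), $J$ is decreasing in $|t|$. This gives (b), since a centred Gaussian maximizes the mass of every centred interval among its translates. Finally, $J$ is integrable, which gives the asymptotics of $\kappa$. Integrating them proves (c). ∎

Lemma A.2 gives $\alpha_\sigma\le\alpha_0$, and $\alpha_0-\alpha_\sigma=O(e^{-U/2})$ as $\sigma\to0$. This proves the assertions about (2).

## B Proof of Theorem 3

From now on, $o(1)$ denotes a random variable whose expected absolute value tends to zero. The convergence is uniform in $n$, $\nu$, the scheme, and deterministic indices $i,j,k\le C_0m$ and $r\le\bar r$.

By Lemma A.1(a), each $H_k$ is convex, nondecreasing and $\ell/\sigma^2$-Lipschitz, with $H_k(0)=0$.

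*Step 1. Small covariances and monotonicity.* Fix $i$ and consider the posterior as a function of the time $s$ of $W$. The filtering equations [6] give $d\hat x=C\,d\bar B$, where $d\bar B=dW-\hat x\,ds$ is a Brownian motion. Hence $\int_0^\infty\mathbf E\|C\|_F^2\,ds\le1$. Averaging over $r_0$ yields
$$\mathbf E\|C_{i,r}\|_F^2\le m^{-1/2}.\tag{4}$$
For $i\le j$ and $r\le r'$, put $\Delta=\hat x_{j,r'}-\hat x_{i,r}$. Then $\mathbf E[\Delta\Delta^\top\mid\mathcal F_{i,r}]\preceq C_{i,r}$. Therefore
$$q_{j,r'}-q_{i,r}=\|\Delta\|^2+2\langle\hat x_{i,r},\Delta\rangle=\|\Delta\|^2+o(1)\ge-o(1).\tag{5}$$

*Step 2. Predictive laws are nearly Gaussian.* Let $A$ be a fresh block. For $\|x\|\le1$, let $f_x$ be the density of $N(Ax,(1+\sigma^2-\|x\|^2)I)$.

Let $\mu$ be a law on the sphere with mean $\hat x$ and covariance $C_\mu$, and put $q=\|\hat x\|^2$. The predictive density is $f_\mu=\int f_x\,\mu(dx)$. We compare it with $\tilde f_\mu=f_{\hat x}$. Mehler's formula gives
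$$\mathbf E_A\int\frac{f_xf_{x'}}{f_0}=\omega(\langle x,x'\rangle),\qquad\omega(t)=\Big(1-\frac t{1+\sigma^2}\Big)^{-\ell}.$$
Let $X,X'$ be independent with law $\mu$. Then $\langle X,X'\rangle$ has mean $q$, and
$$\operatorname{Var}\langle X,X'\rangle=\|C_\mu\|_F^2+2\hat x^\top C_\mu\hat x\le3\|C_\mu\|_F.\tag{6}$$
By Cauchy–Schwarz, convexity of $\omega$ and Taylor's formula,
$$\mathbf E_A\|f_\mu-\tilde f_\mu\|_{L^1}^2\le\mathbf E\,\omega(\langle X,X'\rangle)-2\,\mathbf E\,\omega(\langle X,\hat x\rangle)+\omega(q)\le C\|C_\mu\|_F.\tag{7}$$

*Step 3. The effect of one block.* Write $\mu=\mu_{k,0}$, $\mu'=\mu_{k,r}$, $A=A_{k+1}$ and $Q=Q_{k+1}$. Let $Qf$ denote the image of $f$ under $Q$. Put
$$D_k=2\log\frac{dQf_{\mu'}}{dQf_\mu}(y_{k+1}).$$
We claim that
$$\mathbf ED_k^2\le C,\qquad\mathbf E[D_k\mid\mathcal F_{k,r}]=H_k(q_{k,r})+o(1).\tag{8}$$

(a) *Moments.* Let $f,f'$ be positive densities, let $z\sim f$, and put $L=(dQf/dQf')(Q(z))$. Both $1/L$ and $Lf'(z)/f(z)$ have mean one. By Markov's inequality,
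$$\mathbf E\log^2L\le C\big(1+\mathbf E\log_+^2(f/f')(z)\big).\tag{9}$$
Apply (9) with $f'=f_0$ and $f=f_\mu$ or $f=f_{\mu'}$. Each of these is a conditional law of $z_{k+1}$ and is bounded by $(2\pi\sigma^2)^{-\ell/2}$. Unconditionally, $z_{k+1}\sim f_0$. This gives $\mathbf ED_k^2\le C$.

(b) *Gaussian replacement.* Define $\tilde D_k$ like $D_k$, with $\tilde f$ in place of $f$. By (9), it has bounded second moment when $z_{k+1}$ is drawn from $\tilde f_{\mu'}$. By (4) and (7), the ratios $dQ\tilde f_\mu/dQf_\mu$ and $dQ\tilde f_{\mu'}/dQf_{\mu'}$ at $y_{k+1}$ tend to one in mean. So $D_k-\tilde D_k\to0$ in probability.

Truncate both variables at a large constant, change the law from $f_{\mu'}$ to $\tilde f_{\mu'}$ using (7), and remove the truncation. We obtain
$$\mathbf E[D_k\mid\mathcal F_{k,r}]=2\,\mathbf E_AF_{\tilde Q_k}(A\Delta/\sqrt s,v)+o(1),$$
where
$$F_Q(\xi,v)=\mathrm{KL}\big(QN(\xi,vI)\,\|\,QN(0,I)\big),$$
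and $\Delta=\hat x_{k,r}-\hat x_{k,0}$, $s=1+\sigma^2-q_{k,0}$ and $v=(1+\sigma^2-q_{k,r})/s\in[e^{-U},e^U]$.

(c) *Compactness.* Data processing gives $0\le F_Q\le C(1+\|\xi\|^2)$. For Gaussian laws $\gamma_1,\gamma_2$ with nearby parameters,
$$F_Q(\gamma_1)-F_Q(\gamma_2)=\mathrm{KL}(Q\gamma_1\|Q\gamma_2)+\int\log\frac{dQ\gamma_2}{dQN(0,I)}\,d(Q\gamma_1-Q\gamma_2).$$
By Cauchy–Schwarz and (9), this is bounded in absolute value by $\chi^2+C(1+\|\xi_2\|^2)\sqrt{\chi^2}$. Here $\chi^2=\chi^2(\gamma_1\|\gamma_2)$, and $\xi_2$ is the mean of $\gamma_2$. So the family of all $F_Q$ is equicontinuous on compact sets.

Given $\delta>0$, the Arzelà–Ascoli theorem provides finitely many members $F^1,\dots,F^N$ such that every $F_Q$ is within $\delta(1+\|\xi\|^3)$ of one of them. Let $\mathcal A_j$ be the set of matrices $A$ for which $F^j$ is the first such member for $\tilde Q_k$. These sets are determined by $\mathcal F_{k,0}$.

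(d) *Decoupling.* Let $\Pi$ be the orthogonal projection in $L^2(A)$ onto the centred functions of $A\Delta$. On the $d$-th Wiener chaos, $\Pi$ acts as $P^{\otimes d}\preceq P\otimes I$, where $P$ is the map $A\mapsto A\Delta\Delta^\top/\|\Delta\|^2$. Therefore
$$\mathbf E\big[\|\Delta\|^2\,\|\Pi1_{\mathcal A_j}\|_{L^2}^2\mid\mathcal F_{k,0}\big]\le\|C_{k,0}\|.$$
Consider the covariance over $A$ of $1_{\mathcal A_j}$ and $F^j(A\Delta/\sqrt s,v)$. By (4), it is $o(1)$ on the event $\|\Delta\|\ge\delta'$, for any fixed $\delta'>0$. On the complement it is uniformly small when $\delta'$ is small, by continuity of $F^j$. So this covariance is $o(1)$. Summing over $j$ and letting $\delta\to0$ gives
$$\mathbf E_AF_{\tilde Q_k}(A\Delta/\sqrt s,v)=\mathbf E_A\mathbf E_gF_{\tilde Q_k}(\|\Delta\|g/\sqrt s,v)+o(1).$$
By (5), $\|\Delta\|^2/s=1-v+o(1)$. For $v\le1$ we have $2\,\mathbf E_gF_Q(\sqrt{1-v}\,g,v)=K_Q(-\log v)$. Also $-\log v=u(q_{k,r})-u(q_{k,0})$. Equicontinuity now gives (8).

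*Step 4. The evolution equation.* Put
$$\Psi_i(r)=2\log\int\exp\big(\langle W_{r_0+mr}-W_{r_0},x\rangle-mr/2\big)\,\mu_{i,0}(dx).$$
By Itô's formula, $\Psi_i(r)-m\psi_i(r)$ is a stochastic integral of variance at most $4mr$. By Bayes' rule, $\Psi_{k+1}(r)-\Psi_k(r)=D_k$. The martingale with increments $D_k-\mathbf E[D_k\mid\mathcal F_{k,r}]$ has variance $O(m)$. Hence, for $i\le j$,
$$\psi_j(r)-\psi_i(r)=\frac1m\sum_{i\le k<j}H_k(q_{k,r})+o(1).\tag{10}$$
Each $\psi_i$ is $1$-Lipschitz. Applying (10) on a fine grid therefore gives
$$\sup_r|\psi_j(r)-\psi_i(r)|\le C|j-i|/m+o(1).\tag{11}$$

*Step 5. A conserved quantity.* Set $q_{i,r}=0$ for $r<0$ and $q_{i,r}=1$ for $r>\bar r$, and extend $\psi_i$ accordingly. The inequality in (5) and the bound (11) remain true. Fix $\gamma\in(0,1]$ and put
$$G_i(q)=\eta q+\frac\gamma2q^2+\frac1m\sum_{i\le k<M}H_k(q),\qquad\Theta_i(r)=\max_{0\le q\le1}\{qr-G_i(q)\},$$
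$$\Lambda_i=\max_{r\in\mathbb R}\{\psi_i(r)-\Theta_i(r)\}.$$
Since $G_i$ is $\gamma$-strongly convex, $\Theta_i'$ is $1/\gamma$-Lipschitz. The slopes of $G_i$ lie in $[0,\bar r]$, so $\psi_i-\Theta_i$ is constant on each side of $[0,\bar r]$. We show that $\Lambda_M=\Lambda_0+o(1)$. Constants may now depend on $\gamma$.

Fix a small $\tau>0$ and indices with $|i-j|\le\tau m$, in either order. Let $r^*\in[0,\bar r]$ attain $\Lambda_i$, and put $p=\Theta_i'(r^*)$. Then for all real $s$,
$$\psi_i(r^*+s)-\psi_i(r^*)\le ps+\frac{s^2}{2\gamma}.$$
Let $r$ be the nearest point to $r^*$ in a fixed grid of mesh $\tau^2$. The grid is finite, so the $o(1)$ terms in (5) and (10) remain $o(1)$ at this random point. For $k$ between $i$ and $j$, (5) and (11) give
$$\pm\sqrt\tau\,q_{k,r}-o(1)\le\psi_k(r\pm\sqrt\tau)-\psi_k(r)\le\pm\sqrt\tau\,p+C\tau+o(1).$$
Thus $|q_{k,r}-p|\le C\sqrt\tau+o(1)$. With $\Gamma=G_i-G_j$, (10) yields
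$$\psi_j(r^*)-\psi_i(r^*)\ge\Gamma(p)-C\tau^{3/2}-o(1).$$
The function $\Gamma$ is $C\tau$-Lipschitz. Strong convexity of $G_i$ therefore gives
$$\Theta_j(r^*)\le\Theta_i(r^*)+\Gamma(p)+\max_q\Big\{C\tau|q-p|-\frac\gamma2(q-p)^2\Big\}\le\Theta_i(r^*)+\Gamma(p)+C\tau^2.$$
Hence $\Lambda_j\ge\Lambda_i-C\tau^{3/2}-o(1)$. Exchange $i$ and $j$, and sum over $O(1/\tau)$ steps. This gives $|\Lambda_M-\Lambda_0|\le C\sqrt\tau+o(1)$, and $\tau$ is arbitrary.

*Step 6. The two ends.* We have $(r-\eta)_+-\gamma/2\le\Theta_M(r)\le(r-\eta)_+$. Since $\psi_M$ is nondecreasing and $1$-Lipschitz, $|\Lambda_M-\psi_M(\eta)|\le\gamma/2$.

Given $q$, let $r$ be a slope of $G_0$ at $q$. Then
$$G_0(q)-R(q)\le G_0(q)-qr+\psi_0(r)=\psi_0(r)-\Theta_0(r)\le\Lambda_0 .$$
Conversely, given a deterministic $r$, let $q=q_{0,r}$. By (5), $R(q)\le qr-\psi_0(r)+o(1)$. Therefore $\psi_0(r)-\Theta_0(r)\le G_0(q)-R(q)+o(1)$.

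Taking $r$ in a fine grid gives $\Lambda_0=\max_q(G_0-R)+o(1)$. Letting $\gamma\to0$ completes the proof. ∎

*Consequences.* Fix $\eta\in(0,1]$ and let $p$ be the largest maximizer in Theorem 3. The theorem at $0$ and at $\eta$ gives
$$\sup_q\,(S-R)\le o(1),\qquad S(p)\ge R(p)-\eta-o(1).\tag{12}$$
Using it also at $2\eta$, we get
$$\psi_M(\eta)-o(1)\le\eta p\le\psi_M(2\eta)-\psi_M(\eta)+o(1).$$
By (5), for every $k\le M$,
$$q_{k,0}-o(1)\le p\le q_{M,2\eta}+o(1).\tag{13}$$

## C The sign of innovations and side information

The scheme SOI centres its threshold at $\bar x_k$ and does not see $W$. The next lemma shows that little is lost.

**Lemma C.1.** *For SOI, put $d_k(r)=\mathbf E\|\hat x_{k,r}-\bar x_k\|^2$. The average of $d_k(r)$ over any $N$ distinct indices is at most*
$$C\sqrt{(\sqrt m+mr)/N}+Cm^{-1/8}.$$

*Proof.* Let $\mathcal W$ consist of $r_0$ and $W$ up to time $r_0+mr$. Let $\iota_k$ be the mutual information between $\mathcal W$ and $(A_{k+1},y_{k+1})$, given the first $k$ measurements. By the chain rule,
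$$\sum_k\iota_k\le I(\mathcal W;x^*)\le(\sqrt m+mr)/2 .$$

Put $\Delta=\hat x_{k,r}-\bar x_k$ and $Z=y_{k+1}A_{k+1}\Delta$. Consider the law under which $\mathcal W$ and $(A_{k+1},y_{k+1})$ are conditionally independent given the first $k$ measurements, with the same conditional marginals. Under this law $Z$ has mean zero. Under both laws its second moment is $\mathbf E\|\Delta\|^2\le1$. Squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives $\mathbf EZ\le2\sqrt{\iota_k}$.

On the other hand, Gaussian integration by parts gives
$$\mathbf EZ=\mathbf E\big[\lambda\,\langle x^*-\bar x_k,\Delta\rangle\big],\qquad\lambda=\sqrt{2/\pi}\,\big(\sigma^2+\|x^*-\bar x_k\|^2\big)^{-1/2}.$$
The factor $\lambda$ lies between two positive constants. Write $x^*-\bar x_k=\Delta+(x^*-\hat x_{k,r})$. By (4), $\mathbf E|\langle x^*-\hat x_{k,r},\Delta\rangle|\le m^{-1/8}$. Hence $d_k(r)\le C\sqrt{\iota_k}+Cm^{-1/8}$, and we average over $k$. ∎

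For SOI, $\tilde Q_k$ is the sign shifted by $A_{k+1}(\hat x_{k,0}-\bar x_k)/\sqrt{1+\sigma^2-q_{k,0}}$. The profile of a threshold map is bounded and depends continuously on the threshold, uniformly for $w\le U$. So Lemma C.1 with $r=0$ shows that, after $T$ signs with $T$ of order $m$,
$$\sup_q\Big|S(q)-\frac1m\sum_{k<T}K\big(u(q)-u(q_{k,0})\big)\Big|=o(1).\tag{14}$$

## D Proofs of the upper bounds

For $d>0$ and $\alpha,\beta\ge0$, define
$$\mathcal L_wf=\alpha f(w)+\beta\big(f(w)-f(w-d)\big).$$

**Lemma D.1.** *Suppose that for each $d\in(0,U]$ there are $\alpha,\beta\ge0$, bounded when $d$ is bounded away from zero, such that*
$$\mathcal L_wK\ge1\quad\text{and}\quad\mathcal L_wK_Q\le\ell\rho\qquad(d\le w\le U)$$
*for all standardized quantizers $Q$ of a family of schemes. Then $\rho$ signs suffice for that family.*

*Proof.* Fix $\epsilon,\delta>0$ and a small $\eta>0$. Run SOI for $T=\lceil(\rho+\epsilon/2)m\rceil$ measurements, and run a scheme $\mathcal S$ of the family for $m$ measurements. Use the same $x^*$, $r_0$, $W$ and $\bar r$, so that both runs have the same $R$. Primes refer to $\mathcal S$. Let $p,p'$ be the two maximizers at $\eta$.

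Consider the event $p'\ge p+\delta$. On it, $d=u(p')-u(p)\ge\delta/(1+\sigma^2)$, and we take the corresponding $\alpha,\beta$. By (12),
$$S(p')\le S'(p')+\eta+o(1),\qquad S(p)\ge S'(p)-\eta-o(1).$$
Consequently,
$$(\alpha+\beta)S(p')-\beta S(p)\le(\alpha+\beta)S'(p')-\beta S'(p)+(\alpha+2\beta)\eta+o(1).\tag{15}$$

On the right, block $k$ contributes $1/m$ times an average of $\mathcal L_wK_Q$, at $w=u(p')-u(q'_{k,0})\le U$. This average is at most $\ell\rho$. Indeed, if $w<d$, then $\mathcal L_wK_Q\le\mathcal L_dK_Q$. So the terms in $S'$ add up to at most $\rho$.

On the left, by (14), sign $k$ contributes $\mathcal L_wK/m$ at $w=u(p')-u(q_{k,0})$, up to a total error $o(1)$. By (13), $w\ge d-o(1)$. So the left side is at least $\rho+\epsilon/2-o(1)$.

If $\eta$ is small in terms of $\epsilon$ and $\delta$, (15) forces $\mathbf P(p'\ge p+\delta)\to0$. By (13),
$$1-\mathrm{err}_\nu(\mathcal S,m)\le\mathbf Ep'+o(1)\le\mathbf Eq_{T,2\eta}+\delta+o(1).$$

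Now continue SOI up to $T'=\lceil(\rho+\epsilon)m\rceil$. For $T\le k<T'$,
$$\mathbf Eq_{T,2\eta}\le\mathbf Eq_{k,2\eta}=\mathbf E\|\bar x_k\|^2+d_k(2\eta)\le1-\mathrm{err}_\nu(\mathrm{SOI},T')+d_k(2\eta).$$
Average over $k$ and apply Lemma C.1. This gives
$$\mathrm{err}_\nu(\mathrm{SOI},T')-\mathrm{err}_\nu(\mathcal S,m)\le\delta+C\sqrt{\eta/\epsilon}+o(1).$$
Let $m\to\infty$, then $\eta\to0$, then $\delta\to0$. ∎

**Sufficiency in Theorem 1.** Take $\alpha=\alpha_\sigma$ and $\beta=\pi/(2d)$. By Lemma A.2(a) and (b), for $d\le w\le U$,
$$\mathcal L_wK\ge\alpha_\sigma K(w)+\tfrac\pi2\kappa(w)\ge1 .$$
The unquantized profile is $w$, and $\mathcal L_w$ maps it to $\alpha_\sigma w+\pi/2\le\rho_\sigma$. ∎

**Proof of Theorem 2(1).** Put $\theta=1/(\pi\log2)$, and take
$$\alpha=\alpha_0,\qquad\beta=\frac{\alpha_0}{e^{\theta d}-1}.$$
Let $\bar K=2\log2-K$. Lemma A.2(a) gives $-\bar K'\ge\theta\bar K$, so $\bar K(w-d)\ge e^{\theta d}\bar K(w)$. Hence $\mathcal L_wK\ge\alpha_0K(w)+\alpha_0\bar K(w)=1$.

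Now let $Q$ have rate $b$. In the notation of Lemma A.1(b), $K_Q(w)/\ell=e(0)-e(w)$ and $\alpha_0e(0)\le b$. With $y=\exp(-e(w))$, that lemma gives
$$\mathcal L_wK_Q/\ell\le b+\alpha\log y+\beta\log\big(y+e^d(1-y)\big).$$
The right side is concave in $y$, with maximum at $y=(1-e^{-\theta d})/(1-e^{-d})$. Its value there is
$$b+\alpha_0\Big\{\log\frac{1-e^{-\theta d}}{1-e^{-d}}+\frac{(1-\theta)d}{e^{\theta d}-1}\Big\}.$$
The braces contain the relative entropy between the laws of $\lfloor E_\theta/d\rfloor$ and $\lfloor E_1/d\rfloor$, where $E_a$ is exponential with rate $a$. By data processing, this is at most the relative entropy between $E_\theta$ and $E_1$, namely $\log\theta+1/\theta-1$. Finally,
$$\alpha_0\big(\log\theta+1/\theta-1\big)=c_* .\tag{16}$$
Lemma D.1 applies with $\rho=b+c_*$. ∎

## E Proofs of the lower bounds

Let $Q$ be a fixed quantizer that is not almost everywhere constant, or the identity. Put $Q_0(\xi)=Q(\sqrt{1+\sigma^2}\,\xi)$ and $\Gamma=K_{Q_0}/\ell$. For $0<d<U$, define $\mathcal L$ with
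$$\alpha=\frac{K(d)+K(U-d)-K(U)}{K(d)K(U-d)},\qquad\beta=\frac{K(U)-K(d)}{K(d)K(U-d)}.$$
These are nonnegative because $K$ is concave and increasing on $[0,\infty)$. They satisfy $\mathcal L_dK=\mathcal L_UK=1$.

**Lemma E.1.** *For the fixed scheme $Q$, $\mathcal L_U\Gamma$ signs are needed. Letting $d\to0$, so are*
$$\alpha_\sigma\Gamma(U)+\tfrac\pi2\Gamma'(U),\tag{17}$$
*where $\Gamma'$ is the left derivative.*

*Proof.* Define $q_1$ by $u(q_1)=U-d$, and fix $\lambda\in(0,1)$. Put
$$c_1=\lambda\Gamma(U-d),\qquad c_2=\lambda\big(\Gamma(U)-\Gamma(U-d)\big),\qquad N_i=\lceil e^{mc_i/2}\rceil .$$
Let $\nu_m$ be uniform on the vectors
$$\sqrt{q_1}\,e_j+\sqrt{1-q_1}\,e_{jk},\qquad j\le N_1,\ k\le N_2,$$
where the $e_j$ and $e_{jk}$ are distinct coordinate vectors.

*The fixed scheme succeeds.* By Shannon's random coding theorem [5], an i.i.d. codebook of rate below the mutual information of a memoryless channel is decoded with vanishing error probability.

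The columns indexed by $e_j$ form such a codebook, for a channel with information $\ell\,\Gamma(U-d)/2$ per block. So $j$ is recovered. Given $j$, the columns indexed by $e_{jk}$ form another, for a channel with conditional information $\ell(\Gamma(U)-\Gamma(U-d))/2$. So $k$ is recovered too.

*The complexity of the prior.* Consider a likelihood ratio $Z$ under the planted law. Suppose it is an average of $N$ nonnegative terms, of which one equals $Y$ and the others have mean one. Then
$$\log Z=\max\{0,\log(Y/N)\}+O_{\mathbf P}(1).$$
The upper bound is Markov's inequality. The lower bound follows from $Z\ge Y/N$ and $\mathbf E[1/Z]\le1$.

Apply this to the likelihood ratio of $W_s$, first to the average over $k$ and then to the average over $j$. The formula for $\Psi_0$ in Step 4 of Appendix B gives
$$\psi_0(r)=\max\{0,\ q_1r-c_1,\ r-c_1-c_2\}+o(1).$$
By Lemma A.1(a), $\Gamma\circ u$ is convex and $\sigma^{-2}$-Lipschitz. So $c_1/q_1\le c_2/(1-q_1)\le\bar r$, and therefore
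$$R(q_1)=c_1+o(1),\qquad R(1)=c_1+c_2+o(1).$$

*Threshold schemes fail.* Take a threshold scheme with $T=O(m)$ measurements. Inner products of signals lie in $\{0,q_1,1\}$. By (4) and (6), each $q_{k,0}$ is within $o(1)$ of this set. Hence $w=U-u(q_{k,0})$ is within $o(1)$ of $\{U,d,0\}$. Lemma A.2(b) gives
$$\alpha H_k(1)+\beta\big(H_k(1)-H_k(q_1)\big)\le\mathcal L_wK\le1+o(1).$$
Summing over $k$,
$$(\alpha+\beta)S(1)-\beta S(q_1)\le T/m+o(1).$$

Suppose the error tends to zero along a subsequence. Then $\psi_T(1)=1+o(1)$. By Theorem 3 with $\eta=1$ and (12), the maximizer satisfies $p=1+o(1)$ and $S(p)=R(p)+o(1)$. Both functions are Lipschitz, so $S(1)=c_1+c_2+o(1)$. Also $S(q_1)\le c_1+o(1)$, by (12). Therefore
$$T/m\ge\alpha(c_1+c_2)+\beta c_2-o(1)=\lambda\,\mathcal L_U\Gamma-o(1).$$
Taking $\lambda$ close to one proves the first claim. As $d\to0$, we have $\alpha\to\alpha_\sigma$ and $\beta d\to\pi/2$, which gives (17). ∎

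**Necessity in Theorem 1.** For $\Gamma(w)=w$, (17) equals $\rho_\sigma$. ∎

**Proof of Theorem 2(2).** Let $b$ be a positive integer and put $D=2^{-2b}$. By Shannon's source coding theorem [5], there are quantizers $Q_0$ of rate $b$ for $N(0,I_\ell)$ whose mean squared error per coordinate tends to $D$ as $\ell\to\infty$. We claim that their normalized profiles converge pointwise to
$$\Gamma_b(w)=-\log\big(D+(1-D)e^{-w}\big).$$
Lemma A.1(b) with $d=w$ gives $\Gamma\le\Gamma_b$. For the converse, estimate $B_t$ by $t$ times the reconstruction of $B_1$. The error per coordinate tends to $t^2D+t(1-t)$. The Gaussian rate–distortion bound then gives $\liminf\Gamma\ge\Gamma_b$.

Choose $\sigma$ so that $D+(1-D)e^{-U}=D/\theta$. Then
$$\Gamma_b(U)=2b\log2+\log\theta,\qquad\Gamma_b'(U)=1-\theta,\qquad\alpha_\sigma=\alpha_0+O(2^{-b}).$$
Since $\pi/2=\alpha_0/\theta$, (16) shows that (17), evaluated at $\Gamma_b$, equals $b+c_*+O(b2^{-b})$. In Lemma E.1, take $b$ large, then $d$ small, then $\ell$ large. ∎

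**Proof of Theorem 2(3).** The thresholds of $Q_0$ are $t_j=\Phi^{-1}(j2^{-b})$, $1\le j<2^b$. Put $P=\sum_je^{-t_j^2/2}$. Exactly $2^{b-1}+1$ thresholds lie between the quartiles, inclusive, and each of them contributes more than $0.79$. Hence $P>b$.

Let $\sigma\to0$, and put $s=e^{-U/2}$ and $V=B_{1-s^2}$. Subadditivity of entropy, dominated convergence and Lemma A.2(c) give
$$2b\log2-\Gamma(U)\le2\sum_j\mathbf E\,h\Big(\Phi\Big(\frac{V-t_j}s\Big)\Big)=(2P+o(1))\,\kappa(U).$$

By Itô's formula, $\Gamma'(U)$ is the expected Fisher information of $Q_0(s(a+g))$ about $a$, at $a=V/s$. Retaining the comparison with a single threshold can only decrease this information. Integrating over disjoint neighbourhoods of the thresholds,
$$\Gamma'(U)\ge\mathbf E\max_jJ\Big(\frac{V-t_j}s\Big)\ge(P-o(1))\,\kappa(U).$$

Lemma A.2(c) also gives
$$\alpha_\sigma=\alpha_0\Big(1-\Big(\frac\pi2-\frac1{\log2}+o(1)\Big)\kappa(U)\Big).$$
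Therefore (17) is at least
$$b+\Big\{(P-b)\Big(\frac\pi2-\frac1{\log2}\Big)-o(1)\Big\}\kappa(U),$$
which exceeds $b$ for small $\sigma$. ∎

## F Proof of Corollary 1

The data of any scheme are a function of the unquantized data and the seed. By Pinsker's inequality, the risk of an estimator with values in the unit ball, based on $O(m)$ measurements, is $C\sqrt m$-Lipschitz in $x^*$. It therefore suffices to treat a finite $1/m$-net of the sphere.

For every prior on the net, (1) gives a threshold scheme whose average excess risk is at most some $\delta_m'\to0$. The sequence $\delta_m'$ is independent of $n$, the prior and the competitor. The risk vectors of randomized threshold schemes form a convex set. By the minimax theorem, one of them has excess risk at most $\delta_m'+1/m$ at every point of the net. ∎

## References

[1] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. arXiv:1407.8246.

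[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116, 2019.

[3] H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. arXiv:2104.05360.

[4] J. Chen, M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

[5] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.

[7] U. Kamilov, A. Bourquard, A. Amini, M. Unser. One-bit measurements with adaptive thresholds. *IEEE Signal Process. Lett.* 19, 2012.

[8] A. Kipnis, J. Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403.

[9] J. Laska, R. Baraniuk. Regime change: bit-depth versus measurement-rate in compressive sensing. arXiv:1110.3450.

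[10] J. Ma, Y. Wu, Z. Liu. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834.

[11] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4, 2021.

[12] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Trans. Inform. Theory* 44, 1998.

[13] G. Reeves. Conditional central limit theorems for Gaussian projections. *Proc. IEEE ISIT*, 2017.

[14] A. Ribeiro, G. Giannakis, S. Roumeliotis. SOI-KF: distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Trans. Signal Process.* 54, 2006.

[15] M. Slawski, P. Li. Linear signal recovery from $b$-bit-quantized linear measurements: precise analysis of the trade-off between bit depth and number of measurements. arXiv:1607.02649.

[16] R. Sukhavasi, B. Hassibi. The Kalman like particle filter: optimal estimation with quantized innovations/measurements. arXiv:0909.0996.

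[17] Y. Xu, Y. Kabashima. Statistical mechanics analysis of thresholding 1-bit compressed sensing. arXiv:1605.01867.
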